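# Variable Fusion Via Subtle Uprooting: How Smooth Can the Objective Be?

Claude

*Autonomous unpublished manuscript*

Subtle uprooting (Su 2015) turns variable selection into smooth optimization by a one-to-one change of parameters. This article asks whether the same can be done when the penalty acts on linearly dependent contrasts, as in the merging of factor levels. We consider a linear model of full rank \(p<n\) and any finite set of pairwise nonproportional contrasts. There is always a one-to-one, data-free reparameterization under which the objective has a locally Lipschitz Hessian and, for almost every response, only nondegenerate critical points. This is the limit: a three times continuously differentiable version with nondegenerate minima exists if and only if the contrasts are linearly independent. The general construction is topological, but it becomes explicit for contrasts in general position. For arbitrary contrasts, a convex program gives a version with a locally Lipschitz gradient. Finally, if some \(k\) contrasts span at most \(2k/3\) dimensions, no one-to-one analytic reparameterization makes the penalty analytic, even when degenerate minima are allowed. Thus a triangle of differences cannot be uprooted analytically. We show that a square can.

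**Key Words:** Bridge penalty; Fermat cubic; Fusion; Reparameterization; Superlinear convergence.

## 1. INTRODUCTION

Suppose that \(n\) observations follow the linear model \(y=X\beta+\varepsilon\), where \(X\) is \(n\times p\) of rank \(p<n\). Throughout, \(y\) lies outside the column space of \(X\). Parsimony often means that many of the contrasts \(d_1^T\beta,\ldots,d_m^T\beta\) vanish. We assume that the \(d_i\) are nonzero and pairwise nonproportional, and collect them as the rows of a matrix \(D\). A direct way to select among the resulting models is to solve

\[
\min_\beta\; n\log\|y-X\beta\|^2+\lambda_0\|D\beta\|_0,\qquad \lambda_0>0. \tag{1}
\]

The identity matrix gives best subset selection. Pairwise differences give the \(L_0\) penalty for merging factor levels (Oelker, Pößnecker, and Tutz 2015). Coefficients together with successive differences give the contrasts of the fused LASSO (Tibshirani et al. 2005).

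For the identity matrix, Su (2015) approximates the cardinality with \(w(u)=\tanh(au^2)\), \(a>0\), and writes each coefficient as \(uw(u)\). Su et al. (2018) extend this to generalized linear models. In terms of the coefficient, the penalty is the function \(\rho\) defined by \(\rho\{uw(u)\}=w(u)\). Its cusp at zero produces exact zeros, yet the objective is smooth in \(u\). The corresponding approximation of (1) is

\[
Q(\beta)=n\log\|y-X\beta\|^2+\lambda_0P(\beta),\qquad P(\beta)=\sum_{i=1}^m\rho(d_i^T\beta). \tag{2}
\]

Linearly independent contrasts can be taken as coordinates and uprooted one at a time. This already fails for a factor with three levels, whose three differences sum to zero. Since \(uw(u)\sim au^3\), their uprooted versions must satisfy, to leading order,

\[
u_1^3+u_2^3+u_3^3=0.
\]

They range over a singular cone and cannot serve as free parameters. Does some other one-to-one change of parameters make (2) smooth, and how smooth can it be?

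The closest earlier work concerns smooth overparameterization. Hoff (2017) expresses coordinatewise \(\ell_q\) penalties through ridge penalties on Hadamard factors. Kolb et al. (2026) extend this to general powers and disjoint groups, and leave open which other penalties have smooth forms. Poon and Peyré (2023) allow an arbitrary \(D\) by minimizing out a block of variables. For \(\ell_1\)-type penalties, they prove that the reduced objective is differentiable. Levin, Kileel, and Boumal (2025) study how a parameterization affects minima and critical points. In real geometry, semialgebraic maps can be made finitely differentiable by composing them with flattening homeomorphisms (Ohmoto and Shiota 2017; Pawłucki 2024). To our knowledge, none of these results provides nondegenerate minima for dependent contrasts or identifies how much smoothness is compatible with them. Nondegeneracy matters because the fast convergence of Newton-type methods rests on it.

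In this article, we answer both parts of the question for (2). Section 2 states the existence theorem, and Section 3 gives a computable map. Section 4 presents two impossibility theorems, and Section 5 works out examples. Section 6 discusses what remains open. Propositions are proved where they appear, and theorems in the supplementary materials at the end.

## 2. UPROOTING OF CONTRASTS

Write \(C^{k,1}\) for the maps whose \(k\)th derivatives exist and are locally Lipschitz. An *uprooting map* of a given smoothness class is a homeomorphism \(\phi:\mathbb R^p\to\mathbb R^p\), not depending on \(y\), such that both \(\phi\) and \(P\circ\phi\) belong to that class. Then \(Q\circ\phi\) belongs to the class too, and its local minimizers correspond one-to-one to those of \(Q\). A \(C^2\) uprooting map is *regular* if, for Lebesgue-almost every \(y\), the Hessian of \(Q\circ\phi\) is positive definite at every local minimizer.

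For \(I\subset[m]=\{1,\ldots,m\}\), let

\[
V_I=\operatorname{span}\{d_i:i\in I\},\quad F_I=V_I^\perp,\quad r(I)=\dim V_I,\quad B_I(\beta)=\sum_{i\in I}|d_i^T\beta|^{2/3},
\]

and let \(\Pi_I\) be the orthogonal projection onto \(V_I\). Thus \(F_I\) is the submodel in which the contrasts in \(I\) vanish. We write \(V,B,\Pi\) when \(I=[m]\). Call \(I\) *closed* if it contains every \(i\) with \(d_i\in V_I\). The set \(Z(\beta)=\{i:d_i^T\beta=0\}\) is closed, as is any intersection of closed sets. Cube roots are real, and homogeneity refers to positive scalars.

**Theorem 1.** For every \(D\), there is a \(C^{2,1}\) homeomorphism \(\phi\) of \(\mathbb R^p\), depending only on \(D\), such that

\[
\sum_{i=1}^m|d_i^T\phi(\gamma)|^{2/3}=\|\Pi\gamma\|^2\quad\text{for all }\gamma. \tag{3}
\]

For every \(a\), \(\lambda_0\), and \(X\), it is a regular uprooting map of class \(C^{2,1}\). In fact, for almost every \(y\), all critical points of \(Q\circ\phi\) are nondegenerate.

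By (3), the bridge penalty of exponent \(2/3\) on any set of contrasts is a ridge penalty in suitable coordinates, with no additional parameters. The theorem also supplies the hypotheses of the classical convergence results. Near a minimizer of a \(C^{2,1}\) function with positive definite Hessian, Newton's method converges quadratically. The BFGS method converges superlinearly if its initial matrix is also close to that Hessian (Broyden, Dennis, and Moré 1973). These rates therefore hold at minimizers with exactly fused coefficients.

### 2.1 The Induced Penalty

The exponent \(2/3\) accounts for all the roughness of \(\rho\) up to third order.

**Proposition 1.** The function \(v\mapsto\rho(v^3)\) is real analytic on \(\mathbb R\), and near zero

\[
\rho(v^3)=a^{1/3}v^2+\sum_{k\ge1}c_kv^{4k+2}. \tag{4}
\]

Moreover, \(\rho(\delta)-a^{1/3}|\delta|^{2/3}\) is \(C^3\) on \(\mathbb R\).

**Proof.** The map \(v(u)=\{uw(u)\}^{1/3}\) is an analytic bijection with positive derivative. Near zero, it is \(a^{1/3}u\) times a series in \(u^4\) with constant term one. Its inverse is therefore \(a^{-1/3}v\) times such a series in \(v^4\). Substitution into \(w\) gives (4).

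Near zero, the difference in the last assertion is \(c_1\delta^2+g(\delta^{1/3})\), with \(g\) analytic and \(g(v)=O(v^{10})\). The operator \(d/d\delta=(3v^2)^{-1}d/dv\) lowers the order of vanishing by three. Hence the first three derivatives of \(g(\delta^{1/3})\) tend to zero at the origin. \(\square\)

Consequently, near any point \(b\), with \(I=Z(b)\) and \(\kappa=\lambda_0a^{1/3}\),

\[
Q=\kappa B_I+H_I,\qquad H_I\in C^3,\qquad H_I=Q\text{ on }F_I. \tag{5}
\]

### 2.2 Nondegeneracy

**Proposition 2.** For almost every \(y\), the following hold at every \(b\), with \(I=Z(b)\).

(i) If \(b\) is a critical point of the restriction \(Q|_{F_I}\), it is nondegenerate.

(ii) Let \(\chi:V_I\to V_I\) be \(C^2\) and homogeneous of degree three, with \(B_I\circ\chi\) a positive definite quadratic form. If \((0,b)\) is a critical point of \((z,t)\mapsto Q\{\chi(z)+t\}\) on \(V_I\times F_I\), it is nondegenerate.

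**Proof.** Fix a closed \(I\). On the relatively open set \(\{t\in F_I:Z(t)=I\}\), the gradient of \(Q|_{F_I}\) is smooth in \((t,y)\). It equals the projection onto \(F_I\) of

\[
-2nX^T(y-Xt)/\|y-Xt\|^2,
\]

plus a term free of \(y\). The map \(e\mapsto e/\|e\|^2\) is a diffeomorphism of \(\mathbb R^n\setminus\{0\}\), and \(X\) has full rank. So the derivative of this gradient in \(y\) is onto \(F_I\). By the parametric form of Sard's theorem, zero is a regular value of the gradient for almost every \(y\). There are finitely many \(I\), which proves (i).

In (ii), the first two derivatives of \(\chi\) vanish at zero. By (5), the Hessian is block diagonal, with blocks \(\kappa\nabla^2(B_I\circ\chi)\) and \(\nabla^2(Q|_{F_I})(b)\). Both are nonsingular. \(\square\)

## 3. OPTIMIZATION VIA AN EXPLICIT MAP

The proof of Theorem 1 does not give a formula. A computable alternative comes from convex duality. For closed \(I\), let

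\[
h_I(\beta)=\frac34\sum_{i\in I}|d_i^T\beta|^{4/3},\qquad
\psi_I(z)=\arg\min_{\beta\in V_I}\{h_I(\beta)-z^T\beta\},\quad z\in V_I.
\]

Since \(h_I\) is differentiable, strictly convex, and of superlinear growth on \(V_I\), its gradient \(\sum_{i\in I}(d_i^T\beta)^{1/3}d_i\) is a homeomorphism of \(V_I\). The inverse is \(\psi_I\), which is homogeneous of degree three. Put

\[
\psi(\gamma)=\psi_{[m]}(\Pi\gamma)+\gamma-\Pi\gamma.
\]

We say that the contrasts are in *general position* if any \(\operatorname{rank}(D)\) of them are linearly independent.

We repeatedly use the following fact.

**(H)** A map that is homogeneous of degree \(k+1\) and \(C^{k,1}\) away from zero is \(C^{k,1}\) everywhere.

Indeed, its derivatives up to order \(k\) tend to zero at the origin, and the local Lipschitz constant of its \(k\)th derivative is invariant under scaling.

**Proposition 3.**

(i) For every \(D\), the map \(\psi\) is \(C^{2,1}\), and \(P\circ\psi\) is \(C^{1,1}\).

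(ii) For almost every \(y\), gradient descent on \(Q\circ\psi\) converges linearly to any given local minimizer when started near it with a small enough fixed step.

(iii) For contrasts in general position, Theorem 1 holds with

\[
\phi(\gamma)=\left\{\frac{\|z\|^2}{B(\psi_{[m]}(z))}\right\}^{3/2}\psi_{[m]}(z)+\gamma-z,\qquad z=\Pi\gamma, \tag{6}
\]

where the first term is zero at \(z=0\).

(iv) For independent contrasts, \(\psi\) is a regular analytic uprooting map.

**Proof.** We show by induction on \(r(I)\) that \(\psi_I\in C^{2,1}\) and \(B_I\circ\psi_I\in C^{1,1}\). Rank zero is trivial. Take \(b\in V_I\setminus\{0\}\) and let \(J=Z(b)\cap I\), a closed set of smaller rank. Write points near \(b\) as \(\beta=\psi_J(z)+t\), with \(z\in V_J\) and \(t\in V_I\cap F_J\). Then

\[
\nabla h_I(\beta)=z+\sum_{i\in I\setminus J}\big[d_i^T\{\psi_J(z)+t\}\big]^{1/3}d_i. \tag{7}
\]

This is \(C^{2,1}\) near \((0,b)\), with derivative there

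\[
(\dot z,\dot t)\mapsto\dot z+\frac13\sum_{i\in I\setminus J}|d_i^Tb|^{-2/3}d_id_i^T\dot t.
\]

If the right side vanishes, its inner product with \(\dot t\) gives \(d_i^T\dot t=0\) on \(I\setminus J\). The same holds on \(J\), so \(\dot t=0\) and then \(\dot z=0\). Thus (7) is a local \(C^{2,1}\) change of coordinates.

In the coordinates \((z,t)\), the point \(\beta\) is a \(C^{2,1}\) function and \(B_I=B_J\{\psi_J(z)\}+B_{I\setminus J}(\beta)\) is \(C^{1,1}\). Fact (H) completes the induction, and Proposition 1 gives (i).

For (ii), let \(b=\psi(\gamma^*)\) be a local minimizer and \(I=Z(b)\). By the preceding argument, \(\beta=\psi_I(z)+t\) defines local coordinates \(x=(z,t-b)\) that are \(C^{2,1}\) equivalent to \(\gamma\). Euler's identity, (5), and Proposition 2(i) give, for small \(x\),

\[
x^T\nabla_xQ=2\kappa B_I\{\psi_I(z)\}+(t-b)^T\nabla^2H_I(b)(t-b)+O(\|x\|^3)\asymp\|x\|^2.
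\]

Hence \(f=Q\circ\psi-Q(b)\) satisfies \(f\asymp\|\gamma-\gamma^*\|^2\) and \(\|\nabla f\|^2\ge cf\) near \(\gamma^*\), for some \(c>0\). Since \(\nabla f\) is locally Lipschitz, a small step size \(h\) reduces \(f\) by at least \(h\|\nabla f\|^2/2\ge chf/2\). The iterates therefore stay near \(\gamma^*\) and converge linearly, as in Polyak (1963).

If the contrasts in \(J\) are independent, the equation \(z=\sum_{i\in J}v_id_i\) defines linear coordinates \(v_i\) on \(V_J\), and \(d_i^T\psi_J(z)=v_i^3\). So \(\psi_J\) is polynomial and \(B_J\circ\psi_J=\sum v_i^2\). Propositions 1 and 2(ii) now give (iv).

In general position, every proper closed set is independent. Then (7) shows that \(\psi_{[m]}\) and \(B\circ\psi_{[m]}\) are analytic away from zero. Formula (6) precomposes \(\psi_{[m]}\) with a radial rescaling, which is an analytic diffeomorphism of \(V\setminus\{0\}\). The result satisfies (3) and is \(C^{2,1}\) by (H). Proposition 2(ii) applies at every critical point, with \(\chi=\psi_I\) if \(I\ne[m]\) and with the rescaled map if \(I=[m]\). This proves (iii). \(\square\)

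## 4. LIMITS OF SMOOTHNESS

In this section, we first show that the class \(C^{2,1}\) in Theorem 1 cannot be replaced by \(C^3\). The obstruction persists if additional parameters are allowed.

**Theorem 2.** Let \(\phi:\mathbb R^k\to\mathbb R^p\) be any \(C^3\) map with \(P\circ\phi\in C^2\). Suppose that \(b=\phi(\gamma^*)\) is a local minimizer of \(Q\) and that the contrasts vanishing at \(b\) are linearly dependent. Then

\[
\operatorname{rank}\nabla^2(Q\circ\phi)(\gamma^*)\le p-1.
\]

A regular uprooting map of class \(C^3\) exists if and only if the rows of \(D\) are linearly independent.

One might give up regularity and ask only for an analytic objective, as in Su (2015). This too is impossible when the contrasts are crowded.

**Theorem 3.** Suppose that some nonempty \(I\subset[m]\) satisfies

\[
2|I|\ge3r(I). \tag{8}
\]

Then there is no real analytic uprooting map.

More precisely, let \(I\) be inclusion-minimal among the nonempty sets satisfying (8), and let \(\phi\) be a \(C^\infty\) uprooting map. For almost every \(b\in F_I\) (for \(b=0\) if \(F_I=\{0\}\)), the point \(\gamma^*=\phi^{-1}(b)\) satisfies

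\[
\liminf_{\gamma\to\gamma^*}\frac{\|\phi(\gamma)-b\|}{\|\gamma-\gamma^*\|^N}=0\quad\text{for every }N. \tag{9}
\]

Since \(Q\) is locally Hölder continuous, (9) also holds with \(|Q\{\phi(\gamma)\}-Q(b)|\) in the numerator. If such a \(b\) is a minimizer, the reparameterized objective has no polynomial growth bound of any order there.

Condition (8) holds for all-pairs fusion of three or more levels. It also holds for the fused LASSO contrasts, which include \(\beta_1\), \(\beta_2\), and \(\beta_1-\beta_2\). Triangles are not needed: the \(3\times3\) grid has 12 edge differences, of rank 8.

## 5. EXAMPLES

Both examples concern the cycle \(d_i^T\beta=\beta_i-\beta_{i+1}\), with indices modulo \(p\ge3\). Here \(\beta\) is determined by its mean and its \(p\) differences, which are free except that they sum to zero.

### 5.1 Cycles of Any Length

These contrasts are in general position, so (6) applies. To evaluate it, let \(z=\Pi\gamma\) be the centered version of \(\gamma\), and solve \(D^Tg=z\) with \(\sum g_i=0\). Put \(v_i=g_i+\nu\), where \(\nu\) is the unique real root of

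\[
p\nu^3+3\|g\|^2\nu+\sum_ig_i^3=0.
\]

Then \(D^Tv=z\) and \(\sum v_i^3=0\), so \(d_i^T\psi(\gamma)=v_i^3\). Hence \(\phi(\gamma)\) has the same mean as \(\gamma\), and its differences are \((\|z\|v_i/\|v\|)^3\), or zero if \(z=0\). For \(p=3\), one cubic equation thus gives a regular \(C^{2,1}\) uprooting of a three-level factor. By Theorem 2, no regular one is \(C^3\).

### 5.2 The Square

The square has four contrasts of rank three, so it narrowly escapes (8). That the Fermat cubic surface has a rational parameterization goes back to Euler and Binet, and a complete cubic one is due to Elkies. We use the classical determinantal method (see Dolgachev 2012) to obtain a real homeomorphism.

**Proposition 4.** The cycle of length four has an analytic uprooting map, given by polynomials of degree nine.

**Proof.** Use linear coordinates \(x=(x_0,x_1,x_2,x_3)\), with

\[
v=(x_0+x_1+x_2+x_3,\;x_0+x_1-x_2-x_3,\;x_0-x_1+x_2-x_3,\;x_0-x_1-x_2+x_3).
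\]

Let \(\mu=3^{1/3}\) and

\[
\mathbf M(x)=\begin{pmatrix}x_0&\mu^2x_3&-\mu x_2\\-\mu x_3&x_0&\mu^2x_1\\\mu^2x_2&-\mu x_1&x_0\end{pmatrix}.
\]

Expansion gives

\[
\det\mathbf M(x)=x_0^3+3x_0(x_1^2+x_2^2+x_3^2)+6x_1x_2x_3=\tfrac14\sum_iv_i^3.
\]

For \(z\in\mathbb R^3\), define the \(3\times4\) matrix \(\mathbf N(z)\) by \(\mathbf N(z)x=\mathbf M(x)z\). It has rank three whenever \(z\ne0\). Otherwise, some \(\xi\ne0\) would satisfy \(\xi^Tz=0\) and \(\mu\xi_jz_{j+1}=\xi_{j+1}z_j\), with indices modulo three. The latter equations force \(\xi\) and \(z\) to have the same support, on which the ratios \(\xi_j/z_j\) share one sign. This contradicts \(\xi^Tz=0\).

The signed maximal minors of \(\mathbf N(z)\) therefore form a homogeneous cubic map \(x(z)\) that spans \(\ker\mathbf N(z)\) for \(z\ne0\). Its values lie on the cone \(\{\det\mathbf M=0\}\).

At a nonzero point \(x\) of this cone, the gradient of \(\sum v_i^3\) is nonzero, so \(\mathbf M(x)\) has rank exactly two. If \(z\) spans its kernel, then \(x\) is a multiple of \(x(z)\), and \(x=x(tz)=t^3x(z)\) for exactly one real \(t\). Thus \(z\mapsto x(z)\) is a continuous bijection onto the cone. It is proper by homogeneity, and hence a homeomorphism.

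Take the four differences to be \(v_i(z)^3\), and use the mean of \(\beta\) as the fourth parameter. The penalty \(\sum\rho\{v_i(z)^3\}\) is analytic by Proposition 1. \(\square\)

## 6. DISCUSSION

Uprooting extends to every set of contrasts, with enough smoothness for Newton-type methods. For dependent contrasts, nondegenerate minima are compatible with a Lipschitz Hessian but not with a \(C^3\) uprooting map. The construction is not tied to the exponent \(2/3\). With \(q/2\) in place of \(1/3\) and \(C^2\) in place of \(C^{2,1}\), Section S.1 gives a \(C^2\) homeomorphism with \(\sum|d_i^T\phi(\gamma)|^q=\|\Pi\gamma\|^2\) for each \(0<q<1\).

The negative results concern substitution into the penalty, as in Su (2015). They do not cover variational forms that replace the penalty by a smooth majorant. Also, a homeomorphism preserves local minimizers, so we make no claim about finding the global minimum or about sampling properties.

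Two questions remain open. First, we have no efficient formula for the map of Theorem 1 for arbitrary \(D\). Second, we do not know whether (8) is the only obstruction to analytic uprooting. The cycle of length five is a natural test case.

## SUPPLEMENTARY MATERIALS

### S.1 Proof of Theorem 1

We work upward through the closed sets. The maps already built give a differentiable structure on \(V_I\setminus\{0\}\), and we need polar coordinates for it. To ensure that its unit sphere is a standard sphere, we deform the structure to the linear one along a parameter \(s\). We use freely that \(C^{2,1}\) is preserved by composition and by the inverse function theorem.

Fix smooth functions \(\alpha:[0,1]\to[1/3,1]\) and \(\zeta:[0,1]\to[0,1]\), with \((\alpha,\zeta)=(1,0)\) near \(s=0\) and \((\alpha,\zeta)=(1/3,1)\) at \(s=1\). For closed sets \(J\subsetneq I\), let

\[
U_{IJ}=\{\beta\in V_I:d_i^T\beta\ne0\text{ for all }i\in I\setminus J\}.
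\]

For each closed \(I\), we construct a homeomorphism \((\beta,s)\mapsto(\Gamma_I(\beta,s),s)\) of \(V_I\times[0,1]\) with three properties.

**(a)** \(\Gamma_I(c\beta,s)=c^{\alpha(s)}\Gamma_I(\beta,s)\) for \(c>0\), and \(\Gamma_I(\beta,s)=\beta\) for \(s\) near zero.

**(b)** For each closed \(J\subsetneq I\), the coordinates \((\Gamma_I,s)\) and

\[
\chi_{IJ}(\beta,s)=\big(\Gamma_J(\Pi_J\beta,s),\;\beta-\Pi_J\beta,\;s\big)
\]

on \(U_{IJ}\times[0,1]\) differ by a \(C^{2,1}\) diffeomorphism.

**(c)** The map \(\phi_I=\Gamma_I(\cdot,1)^{-1}\) is \(C^{2,1}\), and \(B_I\{\phi_I(z)\}=\|z\|^2\).

The case \(I=\varnothing\) is trivial. Assume the construction for all closed sets of smaller rank than \(I\). Let \(S\) be the unit sphere of \(V_I\), and let \(\mathcal M=(V_I\setminus\{0\})\times[0,1]\).

*Step 1: The maps \(\chi_{IJ}\) form a \(C^{2,1}\) atlas on \(\mathcal M\).* Given \(\beta\ne0\), put \(K=Z(\beta)\cap I\). Then \(K\subsetneq I\) and \(\beta\in U_{IK}\), so the charts cover \(\mathcal M\). If also \(\beta\in U_{IJ}\) with \(J\ne K\), then \(K\subsetneq J\) and \(\Pi_J\beta\in U_{JK}\). Apply (b) to the pair \((J,K)\) and append the coordinate \(\beta-\Pi_J\beta\). This shows that \(\chi_{IJ}\) is compatible with \(\chi_{IK}\) near \((\beta,s)\). Hence any two charts are compatible there.

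Give \(\mathcal M\) this structure, which is the usual one for \(s\) near zero. In each chart, multiplication of \(\beta\) by \(c>0\) reads

\[
(z,t,s)\mapsto(c^{\alpha(s)}z,\,ct,\,s),
\]

which is jointly smooth in \((c,z,t,s)\). On the slice \(s=1\), property (c) gives

\[
\beta=\phi_J(z)+t,\qquad B_I(\beta)=\|z\|^2+B_{I\setminus J}(\beta).
\]

Thus \(\beta\) and \(B_I\) are \(C^{2,1}\) functions on that slice.

*Step 2: A radial coordinate.* Choose a compactly supported \(C^{2,1}\) function \(f\ge0\) on \(\mathcal M\) that is positive on \(S\times[0,1]\). Then

\[
R(\beta,s)=\int_0^\infty f(\beta/c,s)\,dc
\]

is positive and homogeneous of degree one in \(\beta\). It is \(C^{2,1}\), because locally the integral runs over a compact range of \(c\). After blending with \(\|\beta\|\) by a cutoff in \(s\), we may assume that \(R=\|\beta\|\) for \(s\) near zero.

The derivative of \(R\) along rays is nonzero, while \(s\) is a chart coordinate that is constant on rays. So \((R,s)\) is a submersion. Hence \(\mathcal L=\{R=1\}\) is a compact \(C^{2,1}\) manifold with boundary, on which \(s\) is a submersion. Scaling gives a \(C^{2,1}\) diffeomorphism from \((0,\infty)\times\mathcal L\) onto \(\mathcal M\).

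*Step 3: An angular coordinate.* We follow Ehresmann's fibration argument. A partition of unity gives a \(C^1\) vector field on \(\mathcal L\) along which \(s\) has derivative one, and which equals \(\partial/\partial s\) near \(s=0\). Following its flow back to \(s=0\) defines \(\theta:\mathcal L\to S\) such that

\[
(\theta,s):\mathcal L\to S\times[0,1]
\]

is a \(C^1\) diffeomorphism, with \(\theta=\beta\) near \(s=0\).

Mollify \(\theta\) in charts, patch, and normalize. This replaces it by a \(C^{2,1}\) map that is arbitrarily close in the \(C^1\) topology and unchanged near \(s=0\). Diffeomorphisms form an open set among boundary-preserving \(C^1\) maps of compact manifolds (Hirsch 1976, chap. 2), so \((\theta,s)\) remains a diffeomorphism. Extend \(\theta\) to be constant on rays. Then \((R,\theta,s)\) is a \(C^{2,1}\) diffeomorphism of \(\mathcal M\) onto \((0,\infty)\times S\times[0,1]\).

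*Step 4: Normalization.* On the slice \(s=1\), homogeneity gives \(B_I=R^{2/3}G(\theta)^2\). By Step 1, \(G\) is a positive \(C^{2,1}\) function on \(S\). Define

\[
\Gamma_I=G(\theta)^{\zeta(s)}R^{\alpha(s)}\theta\quad\text{on }\mathcal M,\qquad \Gamma_I(0,s)=0.
\]

In polar coordinates, \((\Gamma_I,s)\) is seen to be a \(C^{2,1}\) diffeomorphism from \(\mathcal M\) onto \((V_I\setminus\{0\})\times[0,1]\) with its usual structure. This gives (b), and (a) is immediate. Homogeneity and compactness give continuity of the map and its inverse at \(\beta=0\). At \(s=1\), we have \(\|\Gamma_I\|^2=B_I\). The inverse \(\phi_I\) is homogeneous of degree three and, by Step 1, is \(C^{2,1}\) away from zero. Fact (H) gives (c), completing the induction.

Finally, let \(\phi(\gamma)=\phi_{[m]}(\Pi\gamma)+\gamma-\Pi\gamma\). Property (c) gives (3), and Proposition 1 then gives \(P\circ\phi\in C^{2,1}\). Near any \(b\), with \(I=Z(b)\), write \(\beta=\phi_I(z)+t\) for \((z,t)\in V_I\times F_I\). These coordinates are \(C^{2,1}\) equivalent to \(\gamma\), by (b) if \(I\ne[m]\) and by definition otherwise. Nondegeneracy of a critical point is invariant under such a change, so Proposition 2(ii) finishes the proof. \(\square\)

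### S.2 A Lemma on Cube Roots

Smoothness is assumed only for the sum \(P\circ\phi\). The following version of the standard trace argument for sums of radicals separates its terms.

**Lemma 1.** Let \(A\) be a unique factorization domain contained in a field \(E\) in which no nonempty sum of nonzero squares vanishes. Let \(\tau_1,\ldots,\tau_k\in E\) satisfy \(\tau_i^3\in A\), and let each \(\sigma_i\in A\tau_i+A\tau_i^2\) be a nonzero square in \(E\). If \(\sum\sigma_i\in A\), then every \(\tau_i\) lies in \(A\).

**Proof.** The field \(E\) has characteristic zero. It contains no primitive cube root of unity \(\omega\), since \((2\omega+1)^2+1+1+1\) would vanish. Let \(\mathbb K\) be the fraction field of \(A\). If \(\tau_i\notin\mathbb K\), then \(T^3-\tau_i^3\) has no root in \(\mathbb K\) and is irreducible. In that case, \(\tau_i\), \(\tau_i^2\), and \(\sigma_i\) have trace zero over \(\mathbb K\).

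Apply to \(\sum\sigma_i\) the trace of \(\mathbb K(\tau_1,\ldots,\tau_k)/\mathbb K\), divided by the degree. This gives \(\sum_i\sigma_i=\sum_{\tau_i\in\mathbb K}\sigma_i\). The remaining \(\sigma_i\) are nonzero squares with sum zero, so there are none. Thus every \(\tau_i\) lies in \(\mathbb K\). Since \(A\) is integrally closed, every \(\tau_i\) lies in \(A\). \(\square\)

### S.3 Proof of Theorem 2

Take \(\gamma^*=0\), \(I=Z(b)\), and \(r=r(I)\). By Proposition 1, \(B_I\circ\phi\) is \(C^2\) near zero. It is nonnegative and vanishes at zero, so it equals \(q(\gamma)+o(\|\gamma\|^2)\) for a quadratic form \(q\). For \(i\in I\), it follows that \(d_i^T\phi=O(\|\gamma\|^3)\). Since \(\phi\) is \(C^3\), there are cubic forms \(g_i\) with

\[
d_i^T\phi(\gamma)=g_i(\gamma)+o(\|\gamma\|^3),\qquad q=\sum_{i\in I}|g_i|^{2/3}.
\]

Every linear relation among the \(d_i\), \(i\in I\), holds among the \(g_i\).

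Choose a ball on which none of the nonzero \(g_i\) vanishes. Apply Lemma 1 to these \(g_i\), with \(A=\mathbb R[\gamma]\), \(E\) the fraction field of the analytic functions on the ball, \(\tau_i=g_i^{1/3}\), and \(\sigma_i=\tau_i^2\). We obtain \(g_i=\ell_i^3\) for linear forms \(\ell_i\), possibly zero, and \(q=\sum\ell_i^2\).

Suppose that \(q\) has rank at least \(r\). After relabeling, \(\ell_1,\ldots,\ell_r\) are independent. So are their cubes, and hence \(d_1,\ldots,d_r\) form a basis of \(V_I\). By dependence, another index \(i\in I\) has \(d_i=\sum_{j\le r}t_jd_j\). At least two \(t_j\) are nonzero, because no two contrasts are proportional. Then

\[
\ell_i^3=\sum_{j\le r}t_j\ell_j^3.
\]

The Hessian of the left side has rank at most one, while that of the right side has rank at least two at a generic point. This contradiction shows that \(\operatorname{rank}q\le r-1\).

Since \(\Pi_I\phi=O(\|\gamma\|^3)\), the first and second derivatives of \(\phi\) at zero take values in \(F_I\). Since \(b\) is a local minimizer, \(\nabla H_I(b)\perp F_I\). Writing \(\mathbf J\) for the Jacobian of \(\phi\) at zero, (5) gives

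\[
\nabla^2(Q\circ\phi)(0)=\kappa\nabla^2q+\mathbf J^T\nabla^2H_I(b)\mathbf J.
\]

Its rank is at most \((r-1)+(p-r)=p-1\).

For every \(y\), the least-squares fit over \(\ker D\) is a local minimizer of \(Q\). Indeed, near it the penalty is at least \(c\|\Pi\beta\|^{2/3}\), while the loss falls by at most \(C\|\Pi\beta\|\), for constants \(c,C>0\). All contrasts vanish at this fit, so dependent rows rule out a regular \(C^3\) uprooting map. The converse is Proposition 3(iv). \(\square\)

### S.4 Proof of Theorem 3

For a triangle, the next lemma is a local relative of Fermat's last theorem for polynomials. Its proof adapts the classical use of regular differential forms to rule out rational parameterizations. The ratio \(r(I)/|I|\) is familiar from the log canonical threshold of a hyperplane arrangement (Mustață 2006).

Let \(I\) be minimal as in Theorem 3, and put \(r=r(I)\). Nonproportionality implies \(r\ge2\).

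**Lemma 2.** Let \(g:(\mathbb R^r,0)\to(V_I,0)\) be an analytic germ with an isolated zero. Suppose that \(d_i^Tg=v_i^3\) for \(i\in I\), with nonzero analytic germs \(v_i\). Then, for all small \(\epsilon>0\), the map \(g/\|g\|\) does not send the sphere \(\|x\|=\epsilon\) onto the unit sphere \(S\) of \(V_I\).

**Proof.** Let \(\Omega\) be the contraction of the volume form of \(V_I\) with the radial vector field \(\beta\). Write \(\delta_i=d_i^T\beta\), fix \(i_0\in I\), and put \(e=2|I|-3r\ge0\). Away from the hyperplanes \(\delta_i=0\), define the \((r-1)\)-form

\[
\eta=\delta_{i_0}^{e/3}\prod_{i\in I}\delta_i^{-2/3}\;\Omega.
\]

It is invariant under scaling and vanishes on the radial direction. It is therefore the pullback of its restriction to \(S\) under radial projection.

We claim that \(g^*\eta=v_{i_0}^e\prod v_i^{-2}\,g^*\Omega\) has analytic coefficients. The ring \(\mathbb R\{x\}\) of convergent series is a unique factorization domain. Dividing all \(v_i\) by a common factor \(f\), and \(g\) by \(f^3\), leaves this expression unchanged, because \(g^*\Omega\) is divided by \(f^{3r}\). In proving the claim, we may thus assume that the \(v_i\) have no common prime factor.

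Fix a prime \(\pi\), and let \(\nu_i\) be its multiplicity in \(v_i\). We must show that the coefficients of \(g^*\eta\) have nonnegative order at \(\pi\). This is clear if all \(\nu_i=0\). Otherwise, the nested sets \(J_t=\{i\in I:\nu_i\ge t\}\), \(t=1,2,\ldots\), are proper subsets of \(I\), and \(J_1\ne\varnothing\). By extending bases successively, choose \(K\subset I\) indexing a basis of \(V_I\), with \(|K\cap J_t|=r(J_t)\) for all \(t\). Up to a constant factor,

\[
g^*\Omega=\prod_{j\in K}v_j^3\;\sum_{j\in K}\pm\bigwedge_{l\in K\setminus\{j\}}\frac{dv_l}{v_l}.
\]

Each \(dv_l/v_l\) equals \(\nu_l\,d\pi/\pi\) plus a form of nonnegative order. A nonzero wedge product contains \(d\pi/\pi\) at most once. The order of \(g^*\eta\) is therefore at least

\[
3\sum_{j\in K}\nu_j-2\sum_{i\in I}\nu_i-1=\sum_{t\ge1}\{3r(J_t)-2|J_t|\}-1.
\]

By minimality of \(I\), each nonempty \(J_t\) contributes at least one to the sum. The order is nonnegative, and the claim follows.

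In particular, \(g^*\eta\) is bounded near zero, so \(\int_{\|x\|=\epsilon}|g^*\eta|=O(\epsilon^{r-1})\to0\). If \(g/\|g\|\) sent this sphere onto \(S\), the area formula would bound the integral below by \(\int_S|\eta|>0\). This is impossible for small \(\epsilon\). \(\square\)

We now prove the theorem. Let \(\bar I=\{i:d_i\in V_I\}\). Almost every \(b\in F_I\) has \(Z(b)=\bar I\) and, by Sard's theorem, is a regular value of \(\phi-\Pi_I\phi:\mathbb R^p\to F_I\). Fix such a \(b\), and suppose that (9) fails for some integer \(N\ge1\).

*Step 1: Reduction to \(r\) variables.* The set \(\phi^{-1}(b+V_I)\) is a smooth \(r\)-dimensional manifold. Take a chart \(x\mapsto\gamma(x)\) centered at \(\gamma^*\), and put \(g(x)=\phi\{\gamma(x)\}-b\). Then \(g\) is a \(C^\infty\) homeomorphism between neighborhoods of zero in \(\mathbb R^r\) and \(V_I\), and for some \(c>0\),

\[
\|g(x)\|\ge c\|x\|^N. \tag{10}
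\]

The function \(\sum_{i\in\bar I}\rho(d_i^Tg)\) is \(C^\infty\) near zero, since \(P\circ\phi\) and the other terms are.

For \(i\in\bar I\), the Taylor series \(\hat\delta_i\) of \(d_i^Tg\) is nonzero. Indeed, along \(x=g^{-1}(td_i)\) with \(t\downarrow0\), (10) gives \(d_i^Tg(x)\ge c\|d_i\|\,\|x\|^N\).

*Step 2: Each \(\hat\delta_i\) is a cube in \(A=\mathbb R[[x]]\).* Choose a ball \(U\) on which none of the leading homogeneous parts of the \(\hat\delta_i\) vanishes. Let \(\mathcal O\) be the ring of real analytic functions on \(U\). The substitution \(x=\epsilon^3\theta\), \(\theta\in U\), embeds \(A\) in \(\mathcal O[[\epsilon]]\). The fraction field \(E\) of this ring satisfies the hypothesis of Lemma 1, as one sees from leading coefficients.

Each \(\hat\delta_i\) becomes a power of \(\epsilon^3\) times a unit, so it has a cube root \(\tau_i\in\epsilon\,\mathcal O[[\epsilon]]\). For fixed \(\theta\), this root is the Taylor series of the smooth function \(\epsilon\mapsto\{d_i^Tg(\epsilon^3\theta)\}^{1/3}\). Sort the series (4) by exponents modulo three:

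\[
\rho(v^3)=f_0(v^3)+vf_1(v^3)+v^2f_2(v^3).
\]

Then

\[
\sigma_i=\tau_if_1(\hat\delta_i)+\tau_i^2f_2(\hat\delta_i)=a^{1/3}\tau_i^2\{1+O(\epsilon)\}
\]

is a nonzero square in \(E\). Moreover, \(\sum_{\bar I}\sigma_i\) is the Taylor series of \(\sum_{\bar I}\rho(d_i^Tg)\) minus \(\sum_{\bar I}f_0(\hat\delta_i)\), so it lies in \(A\). Lemma 1 gives \(\tau_i\in A\).

*Step 3: Passage to convergent series.* We use the approximation theorem of Artin (1968): if a system of real polynomial equations has a solution in formal power series without constant terms, it has a convergent solution agreeing with that one to any prescribed order.

Apply it to the equations \(d_i^Tg=v_i^3\), \(i\in I\), which are solved by the Taylor series of \(g\) and the \(\tau_i\). For a high enough order, we obtain analytic germs \(\tilde g\) and \(\tilde v_i\ne0\) satisfying these equations, with \(\tilde g-g=O(\|x\|^{N+1})\).

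By (10), \(\|\tilde g-g\|<\|g\|\) on all small spheres. Hence \(\tilde g\) has an isolated zero, and \(\tilde g/\|\tilde g\|\) is homotopic on these spheres to \(g/\|g\|\). The latter has degree \(\pm1\), because \(g\) is a local homeomorphism. So \(\tilde g/\|\tilde g\|\) maps every small sphere onto \(S\), contradicting Lemma 2. This proves (9).

Finally, if \(\phi\) were analytic, \(\|\phi-b\|^2\) would be an analytic function with an isolated zero at \(\gamma^*\). By Łojasiewicz's inequality, such a function is locally bounded below by a positive multiple of a power of \(\|\gamma-\gamma^*\|\) (see Bierstone and Milman 1988). This contradicts (9). \(\square\)

## REFERENCES

Artin, M. (1968), "On the Solutions of Analytic Equations," *Inventiones Mathematicae*, 5, 277–291.

Bierstone, E., and Milman, P. D. (1988), "Semianalytic and Subanalytic Sets," *Publications Mathématiques de l'IHÉS*, 67, 5–42.

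Broyden, C. G., Dennis, J. E., and Moré, J. J. (1973), "On the Local and Superlinear Convergence of Quasi-Newton Methods," *Journal of the Institute of Mathematics and Its Applications*, 12, 223–245.

Dolgachev, I. V. (2012), *Classical Algebraic Geometry: A Modern View*, Cambridge: Cambridge University Press.

Elkies, N. D. (n.d.), "Complete Cubic Parametrization of the Fermat Cubic Surface," online note, Harvard University.

Hirsch, M. W. (1976), *Differential Topology*, New York: Springer.

Hoff, P. D. (2017), "Lasso, Fractional Norm and Structured Sparse Estimation Using a Hadamard Product Parametrization," *Computational Statistics & Data Analysis*, 115, 186–198.

Kolb, C., Müller, C. L., Bischl, B., and Rügamer, D. (2026), "Smoothing the Edges: Smooth Optimization for Sparse Regularization Using Hadamard Overparametrization," *Machine Learning*, doi:10.1007/s10994-026-06997-0.

Levin, E., Kileel, J., and Boumal, N. (2025), "The Effect of Smooth Parametrizations on Nonconvex Optimization Landscapes," *Mathematical Programming*, 209, 63–111.

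Mustață, M. (2006), "Multiplier Ideals of Hyperplane Arrangements," *Transactions of the American Mathematical Society*, 358, 5015–5023.

Oelker, M.-R., Pößnecker, W., and Tutz, G. (2015), "Selection and Fusion of Categorical Predictors With \(L_0\)-Type Penalties," *Statistical Modelling*, 15, 389–410.

Ohmoto, T., and Shiota, M. (2017), "\(C^1\)-Triangulations of Semialgebraic Sets," *Journal of Topology*, 10, 765–775.

Pawłucki, W. (2024), "Strict \(C^p\)-Triangulations: A New Approach to Desingularization," *Journal of the European Mathematical Society*, 26, 3863–3909.

Polyak, B. T. (1963), "Gradient Methods for the Minimisation of Functionals," *USSR Computational Mathematics and Mathematical Physics*, 3, 864–878.

Poon, C., and Peyré, G. (2023), "Smooth Over-Parameterized Solvers for Non-Smooth Structured Optimization," *Mathematical Programming*, 201, 897–952.

Su, X. (2015), "Variable Selection Via Subtle Uprooting," *Journal of Computational and Graphical Statistics*, 24, 1092–1113.

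Su, X., Fan, J., Levine, R. A., Nunn, M. E., and Tsai, C.-L. (2018), "Sparse Estimation of Generalized Linear Models (GLM) via Approximated Information Criteria," *Statistica Sinica*, 28, 1561–1581.

Tibshirani, R., Saunders, M., Rosset, S., Zhu, J., and Knight, K. (2005), "Sparsity and Smoothness via the Fused Lasso," *Journal of the Royal Statistical Society*, Series B, 67, 91–108.
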